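\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\MED}{\mathrm{MED}}
\newcommand{\KDE}{\mathrm{KDE}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Kernel $k$-Medoids via the Constant Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard Vector Quantization~(VQ) summarizes a dataset by a few of its own points.
Both $k$-medoids clustering and Kernel Density Estimation~(KDE) lead to Quadratic Unconstrained Binary Optimization~(QUBO) models of this task, and Gerlach, M\"ucke and Bauckhage showed that the two QUBO matrices coincide for suitable parameters.
We give a simpler proof of their theorem.
It rests on one observation: the penalty that fixes the number of prototypes is itself the KDE objective of the constant kernel.
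Since kernel and distance add up to the constant kernel, the theorem follows in one line by linearity.
We also correct an interchange of the two penalty weights in the original statement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Vector Quantization~(VQ) replaces $n$ data points by $k<n$ prototypes, which in hard VQ must belong to the data.
Two ways of choosing them concern us here.
The $k$-medoids approach~(MED-VQ) works with a distance matrix $\mat D$ and seeks prototypes that are central and well separated~\cite{bauckhage2019}.
The Kernel Density Estimation approach~(KDE-VQ) works with a kernel matrix $\mat K$ and minimizes the Maximum Mean Discrepancy~(MMD) between prototypes and data~\cite{bauckhage2020}.

Each is a Quadratic Binary Programming~(QBP) problem with one cardinality constraint.
Trading the constraint for a penalty gives a Quadratic Unconstrained Binary Optimization~(QUBO) problem
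\begin{equation*}
  \min_{\vec z\in\{0,1\}^n}\ \vec z^{\top}\mat Q\vec z\;,
\end{equation*}
the input format of Ising machines and quantum annealers.

Gerlach, M\"ucke and Bauckhage~\cite[Theorem~1]{gerlach2025} discovered that, for a normalized Mercer kernel and $D_{ij}=1-K_{ij}$, the parameters can be chosen so that both approaches produce the same matrix $\mat Q$.
The result is theirs, and this paper concerns its proof.
We contribute the following:
\begin{itemize}
  \item We identify the cardinality penalty with the KDE objective of the constant kernel.
  \item We deduce the equality of the QUBO matrices, and the equivalence of the QBPs, from a single use of linearity.
  \item We show that the two penalty weights must be exchanged in the statement printed in~\cite{gerlach2025}.
\end{itemize}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:background} defines the two models.
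The proof is in Sec.~\ref{sec:main}.
Sec.~\ref{sec:discussion} compares it with the original, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The MED-VQ QUBO was introduced in~\cite{bauckhage2019}, and the choice of its parameters is studied in~\cite{sijpesteijn2023}.
The KDE-VQ model originates in~\cite{bauckhage2020}.
In~\cite{gerlach2025}, the two are connected by substituting $D_{ij}=1-K_{ij}$ into the first matrix and regrouping until the second appears.
We know of no other proof of this matrix identity.

Passing between distances and kernels is a standard technique in statistics.
The authors of~\cite[Theorem~22]{sejdinovic2013} identify energy distance with twice the squared MMD.
This is the statistical counterpart of the QBP equivalence.
It concerns probability measures, which correspond here to feasible vectors, so no penalty occurs.
Closest to our argument is~\cite[Theorem~3]{shen2018}, where distance and kernel matrices also add up to a constant matrix, which is then annihilated by centering.
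In our setting the constant matrix survives and becomes the penalty.
A related device in kernel quadrature adds a constant to the kernel in order to drive the sum of the weights towards one; see~\cite{karvonen2018,li2024}.
Our proof invokes none of these results.

\section{Background}
\label{sec:background}

Fix data $\vec x^1,\dots,\vec x^n$ and an integer $1\le k<n$.
We write $\vec 1$ for the all-ones vector, $\mat J=\vec 1\vec 1^{\top}$ for the all-ones matrix, $\mat I$ for the identity, and $\diag[\vec v]$ for the diagonal matrix with diagonal $\vec v$.

A set of prototypes is encoded by its indicator vector $\vec z\in\{0,1\}^n$, which is \emph{feasible} if $\vec 1^{\top}\vec z=k$.
Binary vectors satisfy $\vec v^{\top}\vec z=\vec z^{\top}\diag[\vec v]\vec z$, so linear terms can be stored on the diagonal.
In particular, the usual penalty for infeasibility is
\begin{equation}\label{eq:penalty}
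  (\vec 1^{\top}\vec z-k)^2=\vec z^{\top}\mat P\vec z+k^2,
  \qquad \mat P:=\mat J-2k\mat I\;.
\end{equation}

\subsection{$k$-Medoids}

Given a weight $\gamma$ for centrality, the MED-VQ QBP minimizes
\begin{equation}\label{eq:med_qbp}
  -\vec z^{\top}\mat D\vec z+\gamma(\mat D\vec 1)^{\top}\vec z
\end{equation}
over feasible $\vec z$.
With penalty weight $\lambda_{\MED}$, its QUBO matrix is
\begin{equation}\label{eq:med}
  \mat Q_{\MED}=-\mat D+\gamma\diag[\mat D\vec 1]+\lambda_{\MED}\mat P\;.
\end{equation}

\subsection{Kernel Density Estimation}

A Mercer kernel with feature map $\phi$ has the kernel matrix $K_{ij}=\langle\phi(\vec x^i),\phi(\vec x^j)\rangle$.
It is \emph{normalized} if $\phi$ takes values in the unit sphere.
The MMD is the distance between $\frac1k\sum_i z_i\phi(\vec x^i)$ and $\frac1n\sum_i\phi(\vec x^i)$.
Up to an additive constant, $k^2$ times its square is
\begin{equation}\label{eq:kde_qbp}
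  \vec z^{\top}\mat K\vec z-\tfrac{2k}{n}(\mat K\vec 1)^{\top}\vec z\;,
\end{equation}
which the KDE-VQ QBP minimizes over feasible $\vec z$.
This objective equals $\vec z^{\top}L(\mat K)\vec z$, where $L$ is the linear map
\begin{equation*}
  L(\mat A):=\mat A-\tfrac{2k}{n}\diag[\mat A\vec 1]
\end{equation*}
on $\mathbb R^{n\times n}$.
With penalty weight $\lambda_{\KDE}$, the QUBO matrix is
\begin{equation}\label{eq:kde}
  \mat Q_{\KDE}=L(\mat K)+\lambda_{\KDE}\mat P\;.
\end{equation}
Writing out $\mat P$ in~\eqref{eq:med} and~\eqref{eq:kde} gives the matrices of~\cite{gerlach2025}, apart from one misprinted subscript addressed in Sec.~\ref{sec:discussion}.

\section{Relationship between MED and KDE}
\label{sec:main}

The constant kernel $1$ has kernel matrix $\mat J$.
Its KDE objective has the same matrix as the penalty.

\begin{proposition}\label{prop:constant}
  $L(\mat J)=\mat P$.
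\end{proposition}
\begin{proof}
  The rows of $\mat J$ sum to $n$, so $L(\mat J)=\mat J-2k\mat I$.
\end{proof}

\begin{theorem}\label{theo:main}
  Let $\mat K$ be any real $n\times n$ matrix, for instance that of a normalized Mercer kernel.
  If $\mat D=\mat J-\mat K$ and $\gamma=\frac{2k}{n}$, then $\mat Q_{\MED}=\mat Q_{\KDE}$ exactly when $\lambda_{\MED}=\lambda_{\KDE}+1$.
\end{theorem}
\begin{proof}
  Without their penalties, \eqref{eq:kde} and~\eqref{eq:med} read $L(\mat K)$ and $-L(\mat D)$.
  These differ by
  \begin{equation}\label{eq:key}
    L(\mat K+\mat D)=L(\mat J)=\mat P\;,
  \end{equation}
  which is one unit of penalty weight, and $\mat P\neq\mat 0$.
\end{proof}

The same line settles the constrained problems.

\begin{corollary}\label{cor:qbp}
  For $\mat K$, $\mat D$ and $\gamma$ as in Theorem~\ref{theo:main}, the two QBP objectives differ by a constant on feasible vectors, and so have the same minimizers.
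\end{corollary}
\begin{proof}
  By~\eqref{eq:key}, objective~\eqref{eq:kde_qbp} minus objective~\eqref{eq:med_qbp} is $\vec z^{\top}\mat P\vec z$.
  By~\eqref{eq:penalty}, this is $-k^2$ for feasible $\vec z$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof in~\cite{gerlach2025} is already short and elementary, and it too uses $\mat J\vec 1=n\vec 1$.
What we remove is its expansion and regrouping.
That proof rewrites the entire penalized matrix three times, carrying along the kernel, its row sums and the penalty weight.
The weight has to be shifted in two places, in front of $\mat J$ and inside the diagonal term, and the two shifts turn out to agree.
In~\eqref{eq:key}, the data cancel before anything is expanded, and the only matrix evaluated is $L(\mat J)$.
The two shifts are simply the two terms of $L(\mat J)$, which explains their agreement.

The statement in~\cite{gerlach2025} contains two slips of notation.
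First, the diagonal term of its $\mat Q_{\KDE}$ has $\lambda_{\MED}$ where the objective it is derived from has $\lambda_{\KDE}$.
Second, its theorem sets $\lambda_{\KDE}=\lambda_{\MED}+1$.
Read literally, this is false: by~\eqref{eq:key}, every off-diagonal entry of $\mat Q_{\KDE}-\mat Q_{\MED}$ would be $2$, whichever subscript stands on the diagonal.
The calculation in~\cite{gerlach2025} starts from the MED matrix with weight $\lambda_{\KDE}$ and ends at the KDE matrix with weight $\lambda_{\MED}$.
It therefore establishes the equality in Theorem~\ref{theo:main} with the two names exchanged, and our statement loses nothing of that result.

Neither proof needs $\mat K$ to come from a normalized Mercer kernel.
That hypothesis serves to interpret $\mat D$ as a dissimilarity, through $1-K_{ij}=\frac12\|\phi(\vec x^i)-\phi(\vec x^j)\|^2$.
The value of $\gamma$, on the other hand, is forced whenever $\mat D\vec 1\neq\vec 0$.
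Indeed, for $\mat D=\mat J-\mat K$ and arbitrary parameters, \eqref{eq:key} gives
\begin{align*}
  \mat Q_{\KDE}-\mat Q_{\MED}
  &=(\lambda_{\KDE}+1-\lambda_{\MED})\mat P\\
  &\quad+\left(\tfrac{2k}{n}-\gamma\right)\diag[\mat D\vec 1]\;.
\end{align*}
If this vanishes, the off-diagonal entries yield $\lambda_{\MED}=\lambda_{\KDE}+1$, and the diagonal then yields $\gamma=\frac{2k}{n}$.

\section{Conclusion}
\label{sec:conclusion}

At $\gamma=\frac{2k}{n}$, the KDE objective, the $k$-medoids objective and the cardinality penalty are the values of one linear map at $\mat K$, $-\mat D$ and $\mat J$.
The theorem of Gerlach, M\"ucke and Bauckhage is the image of the relation $\mat K=-\mat D+\mat J$ under this map.

\end{document}
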